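# AN ONLINE VERSION OF DIMENSION REDUCTION, WITH AN APPLICATION TO ZERO FINDING

Claude

*Autonomous unpublished manuscript*

**Abstract.**

If $T$ points of a Euclidean space are presented one at a time, possibly by an adversary who sees all earlier answers, a deterministic rule can map each point on arrival into $O(\log^{18}T)$ dimensions with distortion $O(\log^{13}T)$. No bound on the ratio of the largest to the smallest distance is needed. As a consequence, bounds $\underline m,\bar m$ on the singular values of the Jacobian do not allow a deterministic zero finder based on point evaluations to be globalized at polynomial cost in dimension $n$, once $\bar m/\underline m\ge(\log n)^{14}$.

---

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and suppose that we know numbers $0<\underline m\le\bar m$ with

$$\underline m|v|\le|F'(x)v|\le\bar m|v|\qquad\text{for all }x,v\in\mathbb R^n. \tag{1}$$

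By Hadamard's theorem (see [25]), $F$ is a diffeomorphism. Hence its secants satisfy

$$\underline m|x-x'|\le|F(x)-F(x')|\le\bar m|x-x'|, \tag{2}$$

and every function value yields an enclosure of the unique zero $x^*$. For $n=1$, Neumaier [21] showed that such bounds make any local zero finder globally convergent, at the price of a few operations per step and without a bound on a higher derivative. To see what remains of this for large $n$, we ask how little the function values can reveal if they are restricted only by (2). A method fails as long as the values stay in an affine subspace which misses the origin. But the method chooses each point after it has seen the previous values, and this leads to the following geometric problem.

Points $x_1,\dots,x_T\in\mathbb R^n$ are presented one at a time. An *online embedding* assigns to $x_t$ a vector $y_t$ which depends only on $x_1,\dots,x_t$. It has *distortion* $D$ if, for every sequence of points,

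$$|x_s-x_t|\le|y_s-y_t|\le D|x_s-x_t|\qquad\text{for all }s,t. \tag{3}$$

Since every sequence is admitted, the points may come from an adversary who knows the rule. Gram–Schmidt orthogonalization gives $D=1$ in dimension $T$. If all points are known in advance, a linear map gives $D=2$ in dimension $O(\log T)$ (Johnson and Lindenstrauss [12]). A fixed linear map is useless here, because the adversary can present a vector of its kernel.

The main result of this note (Theorem 1) is an online embedding whose dimension and distortion are both polynomial in $\log T$, for every $n$ and arbitrary distances. The consequence for deterministic zero finders is drawn in Theorem 2.

The embedding is a sum over length scales, where each term separates the pairs of points at its own scale. The main difficulty is that the adversary can use up to $T$ scales by zooming in on a steep place, so that the slopes of the terms add up. We therefore let each term also flatten the derivative left by the coarser terms, except in a few dominating directions which are left untouched. Two convex potentials then show that the accumulated derivative stays bounded and nearly of low rank.

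We write $|\cdot|$ for the Euclidean norm and $\|A\|$ for the spectral norm. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\dots$, continued by zeros, and $\|A\|_p:=(\sum\sigma_i^p)^{1/p}$. We use the inequality

$$\textstyle\sum_i|\sigma_i(A)-\sigma_i(B)|\le\|A-B\|_1 \tag{4}$$

of Mirsky (see [4]). We also use that a random unit vector $\xi$ in a $d$-dimensional space satisfies

$$\Pr(|\xi^\top v|>\mu)\le2e^{-d\mu^2/2}\qquad\text{if }|v|\le1 \tag{5}$$

(see [2]). From now on $T=2^\ell$, where $\ell$ exceeds a suitable absolute constant; smaller $T$ are covered by increasing $\ell$. All $O$-constants are absolute. We put $R:=2\ell+5$.

The first tool is a partition of unity which is built online and has small multiplicity.

**PROPOSITION 1.** *There are an integer $k=C\ell^3$, with an absolute constant $C$, and a rule which assigns to any sequence of at most $T$ points $z_t\in\mathbb R^n$ smooth functions $\varphi_t\ge0$, depending only on $z_1,\dots,z_t$, with the following properties.*

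(i) *$\varphi_t(z)=0$ if $|z-z_t|\ge R$.*

(ii) *$\sum_t\varphi_t\le1$ everywhere, and $\varphi_1+\dots+\varphi_t=1$ on the ball $|z-z_t|\le2$. In particular, all later functions vanish on this ball.*

(iii) *At every $z$, at most $k$ of the $\varphi_t(z)$ are nonzero, and $\sum_t|\nabla\varphi_t(z)|\le4k$.*

(iv) *If no $z_t$ satisfies $1\le|z-z_t|\le R$, then all $\nabla\varphi_t(z)$ vanish.*

(v) *$\|\varphi_t''\|=O(T^2)$.*

PROOF. Put $J:=\ell+2$, so that $R=2J+1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$, and $|\chi'|\le2$. We shall choose integers $\rho_t\in[J,2J]$ and put

$$\chi_t(z):=\chi(|z-z_t|-\rho_t),\qquad\varphi_t:=\chi_t\prod_{s<t}(1-\chi_s).$$

Then (i), (ii), (iv) and (v) hold for every choice. Say that $t$ *captures* $z$ if $|z-z_t|\le\rho_t$, and that $t$ *grazes* $z$ if $\rho_t<|z-z_t|<\rho_t+1$. We claim that the radii can be chosen online so that

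(∗) every $z$ is grazed fewer than $k$ times before its first capture, if any.

This implies (iii). Indeed, after the first capture $\varphi_t$ vanishes at $z$, and so does its gradient since $\varphi_t\ge0$. Up to the first capture, $\varphi_t(z)\ne0$ requires that $t$ graze or capture $z$, and $\nabla\chi_t(z)\ne0$ requires that $t$ graze $z$. Moreover $|\nabla\chi_s|\le2$ and $\sum_t|\partial\varphi_t/\partial\chi_s|\le2$.

The alternating choice of $z_t$ and $\rho_t$ is a game of finite length, so one of the two players has a winning strategy. It therefore suffices to achieve (∗) against each fixed strategy for the $z_t$. We draw the $\rho_t$ independently with $\Pr(\rho_t=J+i)=2^{-i-1}$ for $i\ge0$, and extend the given strategy arbitrarily to radii above $2J$. With probability at least $7/8$, no such radius occurs.

Next we describe every point $z$ by a short record. Let $t_0$ be the first index with $|z-z_{t_0}|\le R$; if there is none, $z$ is never grazed. Put

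$$u:=z-z_{t_0},\qquad u_t:=z_t-z_{t_0},\qquad a:=\lfloor|u|^2\rfloor.$$

Call $t>t_0$ *relevant* if $|u_t|\le2R$. Every grazing index other than $t_0$ is relevant. Start with $w:=0$ and run through the relevant $t$. Whenever $|(u-w)^\top u_t|>J/4$, list $t$ together with the sign of this product, and add $\pm Ju_t/(16R^2)$ to $w$ with the same sign. This decreases $|u-w|^2$ by at least $J^2/(64R^2)\ge1/576$. Hence the list has at most $576R^2$ entries. For an unlisted relevant $t$, put

$$e_t:=\max(0,\ a-2w^\top u_t+|u_t|^2)^{1/2}.$$

Then

$$\big|e_t^2-|z-z_t|^2\big|\le1+J/2\le J. \tag{6}$$

The *record* of $z$ consists of $t_0$, $a$ and the list. The number of possible records is at most

$$T(R^2+1)(2T+1)^{576R^2}=\exp(O(\ell^3)).$$

Now fix any possible record. Whether $t$ is relevant and unlisted, and the value of $e_t$, are determined by the record and $z_1,\dots,z_t$, hence before $\rho_t$ is drawn. Call an unlisted relevant $t$ a *near miss* if $|\rho_t-e_t|\le2$, and a *hit* if $\rho_t>e_t+2$. Given the past and the event $\rho_t\ge e_t-2$, a hit has probability at least $2^{-5}$. Thus $k'$ near misses occur before the first hit with probability at most $(31/32)^{k'}$. For a suitable $k'=O(\ell^3)$, with probability at least $1/2$ this happens for no record.

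Hence there is a play in which all $\rho_t\le2J$ and no record has $k'$ near misses before its first hit. Consider the record of $z$ in this play. By (6), an unlisted relevant index which grazes $z$ has $\big|e_t-|z-z_t|\big|\le1$ and is a near miss. A hit captures $z$, since then

$$|z-z_t|^2\le(\rho_t-2)^2+J\le\rho_t^2.$$

So $z$ is grazed at most $576R^2+k'$ times before its first capture, which proves (∗). ∎

The remaining parameters are

$$p:=3\ell,\qquad\Lambda:=4k(2R+1),\qquad\varepsilon:=\frac1{4p\Lambda},\qquad N:=601p\Lambda,\qquad M:=\frac{160NRk^2}{\varepsilon}.$$

Thus $1/\varepsilon$ and $N$ are of order $\ell^5$, and $M$ is an even integer of order $\ell^{17}$. In particular $2M\le T$. For $M\times n$ matrices we define the potentials

$$f_1(A):=\max(N,\|A\|_1),\qquad f_p(A):=\max(1,\|A\|_p).$$

Both are convex and have Lipschitz constant 1 with respect to $\|\cdot\|_1$.

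The second tool tells us which part of a derivative may be flattened. Given $A$ and a singular value decomposition of $A$, let $q\ge0$ be the least integer with

$$\sigma_{q+1}\le\tfrac14\qquad\text{or}\qquad\sigma_{q+1+100\Lambda}\ge(1-1/p)\,\sigma_{q+1}. \tag{7}$$

Let $P$ and $Q$ be the orthogonal projections which annihilate precisely the span of the first $q$ right and left singular vectors, respectively. Put $B:=AP=QA$.

**PROPOSITION 2.** *If $\|A\|\le2$, then $q\le300p\Lambda$ and*

$$|Av|\ge\tfrac14|v-Pv|\qquad\text{for all }v. \tag{8}$$

*Moreover, if $W=QWP$ and $\|W\|_1\le\Lambda$, then $A^+:=A-\varepsilon B+\varepsilon W$ satisfies*

$$f_1(A^+)\le f_1(A),\qquad f_p(A^+)\le f_p(A)+T^{-2}. \tag{9}$$

*The term $T^{-2}$ can be dropped if $W=0$.*

PROOF. For $1\le i\le q$ we have $\sigma_i>\frac14$, which gives (8), and $\sigma_{i+100\Lambda}<(1-1/p)\sigma_i$. If $q>300p\Lambda$, we obtain the contradiction

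$$\tfrac14<\sigma_{1+300p\Lambda}<2(1-1/p)^{3p}<\tfrac14.$$

The first inequality in (9) follows from

$$A^+=(1-\varepsilon)A+\varepsilon(A-B+W),\qquad\|A-B+W\|_1\le2q+\Lambda\le N.$$

For the second one, put $B^+:=(1-\varepsilon)B+\varepsilon W$ and $\sigma:=\sigma_{q+1}=\|B\|$. Because $W=QWP$, we have

$$\|A^+\|_p^p-\|A\|_p^p=\|B^+\|_p^p-\|B\|_p^p.$$

This is nonpositive if $W=0$. If $\sigma\le\frac14$, then $\|B^+\|\le\frac12$, and the difference is at most $M2^{-p}\le T^{-2}$.

Suppose that $\sigma>\frac14$. Then $\|B^+\|\le\sigma+1/(4p)\le\sigma(1+1/p)$, and (4) gives

$$\|B^+\|_p^p\le(1-\varepsilon)^p\|B\|_p^p+ep\sigma^{p-1}\varepsilon\Lambda\le\|B\|_p^p-\tfrac12p\varepsilon\|B\|_p^p+4ep\varepsilon\Lambda\sigma^p.$$

By (7), $\|B\|_p^p\ge100\Lambda(1-1/p)^p\sigma^p\ge25\Lambda\sigma^p$. Since $25/2>4e$, the difference is again nonpositive. ∎

We now define the embedding. It consists of $12\ell$ independent blocks, indexed by $b=0,\dots,12\ell-1$, each with values in $\mathbb R^M$. Block $b$ has a *level* for every $j\in\mathbb Z$, with radii

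$$r_j:=2^bT^{-12j},\qquad r_j^*:=T^2r_j=T^{-10}r_{j-1}.$$

Every power of two occurs as $r_j$ in some block. On each level, every point $x_c$ opens a *cell* $c$ of radius $Rr_j^*$, and the level maintains the function

$$h_j(x):=\varepsilon\sum_c\psi_c(x)u_c(x),\qquad u_c(x):=\sum_{t\in I_c}\varphi_{ct}(x)\big(B_c(x_t-x)+r_j\xi_{ct}\big). \tag{10}$$

All quantities on the right belong to level $j$. The terms with $B_c$ flatten the derivative, and the terms with $\xi_{ct}$ separate points. We write

$$H_j(x):=\sum_{i\le j}h_i'(x).$$

**Online embedding, block $b$.** When $x_s$ arrives, do for increasing $j$:

1. Feed $x_s/r_j^*$ to the level's copy of the rule of Proposition 1. If it returns $\varphi$, put $\psi_s(x):=\varphi(x/r_j^*)$.
2. Put $A_s:=H_{j-1}(x_s)$, and form $P_s,Q_s,B_s$ from $A_s$ as above. Give cell $s$ a new copy of the rule, and put $I_s:=\emptyset$.
3. For each $c\le s$ with $|x_s-x_c|\le Rr_j^*$:
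   - Add $s$ to $I_c$, and feed $P_cx_s/r_j$ to the copy of cell $c$. If it returns $\varphi$, put $\varphi_{cs}(x):=\varphi(P_cx/r_j)$.
   - Choose a unit vector $\xi_{cs}\in\mathbb R^M$ which is orthogonal to the first $M/2$ left singular vectors of $A_c$, and whose inner product with each vector chosen earlier on this level has absolute value at most $\mu:=1/(8k^2)$.

Then return

$$y_s^b:=\sum_j\big(h_j(x_s)-h_j(x_1)\big).$$

The vectors in step 3 exist by (5), since a level has at most $T^2$ of them and $M\mu^2$ is of order $\ell^5$.

The loop over $j$ has no first step, but this is harmless. We put $A_1:=0$ on all levels. By (ii), $h_j$ is then constant on the ball $|x-x_1|\le2r_j$, whatever happens later. Hence only finitely many terms of $H_j$ are nonzero on any bounded set, and the loop can start with $A_s=0$ for all sufficiently negative $j$.

Later points do not change $h_j$ in a neighbourhood of $x_s$. Indeed, the later $\psi_c$ vanish there by (ii). For $c\le s$, either $s\in I_c$ and the later $\varphi_{ct}$ vanish there by (ii), or $\psi_c$ vanishes there by (i). In particular, the equation $A_c=H_{j-1}(x_c)$ remains true at all later times.

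**PROPOSITION 3.** *For all $s$ and $j$,*

$$\|H_j(x_s)\|\le2,\qquad\|H_j(x_s)\|_1\le N+1. \tag{11}$$

*Moreover, at all times and for all $x,x'\in\mathbb R^n$,*

$$|h_j(x)|\le r_j/8,\qquad\|h_j'(x)\|\le1, \tag{12}$$

$$\|H_{j-1}(x)-H_{j-1}(x')\|_1\le T^5|x-x'|/r_{j-1}. \tag{13}$$

PROOF. We use induction on $s$, and for fixed $s$ on $j$. Thus we may assume that $\|A_c\|\le2$ for all cells opened so far.

Where $\varphi_{ct}$ or its gradient is nonzero, we have $|P_c(x_t-x)|\le Rr_j$, hence

$$|B_c(x_t-x)+r_j\xi_{ct}|\le(2R+1)r_j.$$

Therefore $|u_c|\le(2R+1)r_j$, and differentiation of (10) gives

$$h_j'=\varepsilon\sum_c\psi_c\Big(W_c-B_c\sum_t\varphi_{ct}\Big)+E_j, \tag{14}$$

where

$$W_c(x):=\sum_t\big(B_c(x_t-x)+r_j\xi_{ct}\big)\nabla\varphi_{ct}(x)^\top,\qquad E_j:=\varepsilon\sum_cu_c\nabla\psi_c^\top.$$

By (iii),

$$\|W_c\|_1\le\Lambda,\qquad\|E_j\|_1\le\varepsilon\Lambda T^{-2}\le T^{-2}.$$

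This proves (12). Also $W_c=Q_cW_cP_c$, because $q\le M/2$ implies $Q_c\xi_{ct}=\xi_{ct}$. By (iii) and (v), $\|h_j''\|=O(RT^3/r_j)$, which is at most $T^4/r_j$. Summing over the levels and using $\|\cdot\|_1\le M\|\cdot\|$ gives (13).

Now let $x:=x_s$. By (ii), $\sum_c\psi_c(x)=1$. If $\psi_c(x)\ne0$, then $s\in I_c$, and so $\sum_t\varphi_{ct}(x)=1$. Hence (14) becomes

$$H_j(x)=\sum_c\psi_c(x)A_c^++\sum_c\psi_c(x)\big(H_{j-1}(x)-A_c\big)+E_j(x), \tag{15}$$

where $A_c^+:=A_c-\varepsilon B_c+\varepsilon W_c(x)$.

Call level $j$ *active* if some $x_t$ satisfies $r_j\le|x-x_t|\le2Rr_j^*$. These ranges are disjoint for different $j$, so at most $T$ levels are active. On an inactive level, $E_j(x)=0$ by (iv). Moreover, if $\psi_c(x)\ne0$, then all $x_t$ with $t\in I_c$ lie within $2Rr_j^*$ of $x$, hence within less than $r_j$. So $W_c(x)=0$, again by (iv).

Let $f$ be one of the two potentials, and put

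$$\delta_j:=\sum_c\psi_c(x)\|H_{j-1}(x)-A_c\|_1.$$

By (15), convexity and Proposition 2,

$$f(H_j(x))\le f(H_{j-1}(x))+2\delta_j+\begin{cases}2T^{-2}&\text{if }j\text{ is active},\\0&\text{otherwise.}\end{cases}$$

A fixed index $c$ contributes to $\delta_j$ only if $|x-x_c|\le Rr_j^*$, and then by at most $T^5|x-x_c|/r_{j-1}$. These bounds form a geometric series in $j$ with sum at most $2RT^{-5}\le T^{-4}$. Hence $\sum_j\delta_j\le T^{-3}$.

Altogether $f$ grows by at most $2T^{-3}+2T^{-1}\le1$ from its initial value $f(0)$. This proves (11). ∎

**THEOREM 1.** *For every $n$ and every $T\ge2$ there is a deterministic online embedding of $T$ points of $\mathbb R^n$ into a Euclidean space of dimension $O(\log^{18}T)$ with distortion $O(\log^{13}T)$.*

PROOF. The series for $y_s^b$ converges by (12). Consider two distinct points $x,x'$ of the sequence, and put $v:=x-x'$ and $d:=|v|$. Let $\Delta$ be the difference of their images in block $b$. Let $j$ be the level with

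$$T^{-6}r_j<d\le T^6r_j=T^{-6}r_{j-1},$$

and put $A:=H_{j-1}(x)$. By (13), the levels $i<j$ contribute $Av$ to $\Delta$, up to an error of at most $T^5d^2/r_{j-1}\le d/T$. By (12), the levels $i>j$ contribute at most $r_{j+1}\le d/T$. Thus

$$\big|\Delta-Av-(h_j(x)-h_j(x'))\big|\le2d/T. \tag{16}$$

With (11) and (12) this gives $|\Delta|\le4d$ in every block.

For the lower bound, choose the block and the level so that $r:=r_j$ satisfies $4Rr\le d<8Rr$. Then (16) applies with this $j$. Call a cell $c'$ *near* if $\psi_{c'}$ is nonzero at $x$ or at $x'$. A near cell has $|x_{c'}-x|\le2Rr_j^*$, so that by (13)

$$\|A_{c'}-A\|\le T^{-4}. \tag{17}$$

By (ii) and (iii), there are $c$ and $t$ with $\psi_c(x)\ge1/k$ and $\varphi_{ct}(x)\ge1/k$.

Suppose first that $|P_cv|\le d/2$. Then $|A_cv|\ge d/8$ by (8), whereas $|h_j(x)-h_j(x')|\le r/4\le d/100$. Hence (16) and (17) give $|\Delta|\ge d/10$.

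Suppose now that $|P_cv|>d/2\ge2Rr$. Then $\varphi_{ct}(x')=0$ by (i). The vector $\xi:=\xi_{ct}$ satisfies

$$|A_c^\top\xi|\le\sigma_{M/2+1}(A_c)\le2(N+1)/M$$

by (11). With (17), we obtain for all near cells $c'$

$$|A^\top\xi|,\ |A_{c'}^\top\xi|\le\tau:=\frac{4N}M=\frac{\varepsilon}{40Rk^2}.$$

Therefore every term $B_{c'}(x_{t'}-x)$ or $B_{c'}(x_{t'}-x')$ which has nonzero weight in (10) has an inner product with $\xi$ of absolute value at most $\tau Rr$. The weights $\psi_{c'}\varphi_{c't'}$ are nonnegative with sum 1. The weight of $\xi$ itself is at least $k^{-2}$ at $x$ and is zero at $x'$. Hence

$$\xi^\top h_j(x)\ge\varepsilon r(k^{-2}-\mu-\tau R),\qquad\xi^\top h_j(x')\le\varepsilon r(\mu+\tau R).$$

Since $|\xi^\top Av|\le8\tau Rr$, (16) yields

$$|\Delta|\ge\varepsilon r(k^{-2}-2\mu)-10\tau Rr-\frac{16Rr}T\ge\frac{\varepsilon r}{4k^2}\ge\frac{\varepsilon d}{32Rk^2}.$$

The last bound therefore holds in both cases. We define $y_s$ by joining the $12\ell$ vectors $y_s^b$ and multiplying by $32Rk^2/\varepsilon$. The dimension is $12\ell M=O(\ell^{18})$, and (3) holds with

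$$D=128\sqrt{12\ell}\,Rk^2/\varepsilon=O(\ell^{13}).\qquad∎$$

REMARK. The exponents have not been optimized, but powers of $\log T$ cannot be avoided altogether. By comparing volumes, $T$ equidistant points need dimension at least $\log T/\log(2D+1)$, even offline. The theorem also applies if a Euclidean metric is revealed only through its distances, since coordinates in $\mathbb R^T$ can be constructed online. We make no claim about the cost of computing the embedding.

We return to zero finding. To turn the embedded points into values of a function satisfying (1), we need an interpolation result. Put $n':=\lfloor n/2\rfloor$ and write $\mathbb R^n=\mathbb R^{n-n'}\times\mathbb R^{n'}$.

**PROPOSITION 4.** *Let $n\ge C'\ell$, with a suitable absolute constant $C'$. Suppose that $x_0,\dots,x_T\in\mathbb R^n$ and $w_0,\dots,w_T\in\mathbb R^{n'}$ satisfy*

$$|x_s-x_t|\le|w_s-w_t|\le D|x_s-x_t|$$

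*with $D\ge1$, and put $L(a,b):=(a,Db)$. Then there is a $C^\infty$ diffeomorphism $F$ of $\mathbb R^n$ with constant Jacobian determinant, such that all singular values of $F'$ lie in $[1/36,\,36D]$ and, for every $t$,*

$$F(x)=(0,w_t)+L(x-x_t)\qquad\text{near }x_t. \tag{18}$$

PROOF. We may assume that the points are distinct. A random rotation leaves less than half the length of a fixed vector in the first $n-n'$ coordinates only with probability exponentially small in $n$ (see [12]). Hence there is a rotation $U$ such that the points $Ux_t=(a_t,b_t)$ satisfy $|a_s-a_t|\ge\frac12|x_s-x_t|$.

The assignments

$$g_1(a_t):=w_t/D-b_t,\qquad g_2(w_t):=a_t$$

have Lipschitz constants 4 and 1. Extend them as constants to small balls, with Lipschitz constants 5 and 2. Extend them further to the whole space with the same constants by Kirszbraun's theorem [15], and mollify with a small radius. This gives smooth maps $g_1,g_2$ which keep the prescribed values near the prescribed points. The shears

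$$G_1(a,b):=(a,\,b+g_1(a)),\qquad G_2(a,b):=(a-g_2(b),\,b)$$

have determinant 1. They and their inverses have Lipschitz constants 6 and 3, respectively.

Write $U^{-1}=e^S$ with $S$ skew-symmetric and $\|S\|\le\pi$. Choose a smooth function $\theta(\rho)$ which is 1 near $\rho=0$, vanishes for $\rho\ge\rho_0$, and satisfies $|\rho\theta'(\rho)|\le1/\pi$. This is possible for every $\rho_0>0$, and we take $\rho_0$ so small that the balls of radius $\rho_0$ about the $x_t$ are disjoint. On these balls put

$$V(x):=x_t+e^{\theta(|x-x_t|)S}(x-x_t),$$

and put $V(x):=x$ elsewhere. Then $V$ is a diffeomorphism. With $z=x-x_t$, its derivative is $e^{\theta S}(I+\theta'Szz^\top/|z|)$. Since $z^\top Sz=0$, this matrix has determinant 1, and it and its inverse have norm at most 2. Near $x_t$ we have $UV(x)=Ux_t+(x-x_t)$.

The map $F:=G_2\circ L\circ G_1\circ U\circ V$ has all the required properties. ∎

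By a *deterministic method* we mean any rule which starts at a point $x_1$ and computes $x_{t+1}\in\mathbb R^n$ from $\underline m$, $\bar m$ and the values of $F$ and of all its derivatives at $x_1,\dots,x_t$. Arithmetic is exact and free of charge. The output counts as the last point.

**THEOREM 2.** *There is an absolute constant $\gamma>0$ with the following property. Let $\ell\ge1$ be an integer with*

$$\ell\le\gamma\min\big(n^{1/18},\ (\bar m/\underline m)^{1/13}\big).$$

*For every deterministic method there is a $C^\infty$ map $F$, satisfying* (1) *and with constant Jacobian determinant, such that*

$$|F(x_t)|\ge|F(x_1)|>0,\qquad|x_t-x^*|\ge\tfrac{\sqrt3}2|x_1-x^*|\qquad\text{for all }t\le2^\ell.$$

*Moreover, all but $O(\ell^{18})$ components of $F$ vanish at all these points.*

PROOF. We may assume that $x_1=0$. Let $y_t$ be the images of Theorem 1, with distortion $D$ and $y_1=0$. For small $\gamma$ their dimension is less than $n'$, so we can put

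$$w_t:=2(y_t,1,0,\dots,0)\in\mathbb R^{n'}.$$

Let $L(a,b):=(a,3Db)$. When the method asks for $x_t$, we answer with the value and the derivatives of

$$x\mapsto36\underline m\,\big((0,w_t)+L(x-x_t)\big).$$

These answers depend only on $x_1,\dots,x_t$, and $|w_t|\ge|w_1|=2$.

After $T=2^\ell$ steps, (5) provides a unit vector $x_0$ with $x_0^\top x_t\le\frac12|x_t|$ for all $t$. Then

$$|x_t-x_0|^2\ge|x_t|^2-|x_t|+1\ge\max\big(\tfrac34,\ \tfrac12(|x_t|^2+1)\big).$$

With $w_0:=0$ it follows that

$$|x_t-x_0|^2\le2(|x_t|^2+1)\le|w_t-w_0|^2\le4D^2(|x_t|^2+1)\le8D^2|x_t-x_0|^2.$$

Thus Proposition 4 applies with $3D$ in place of $D$. Multiply the resulting map by $36\underline m$. The product satisfies (1), because $3\cdot36^2D\le\bar m/\underline m$ for small $\gamma$. Its zero is $x^*=x_0$, and by (18) it reproduces all our answers. Being deterministic, the method generates the points $x_1,\dots,x_T$ when applied to it. ∎

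REMARK. For $\bar m/\underline m=(\log n)^{14}$, no polynomial number of evaluations suffices to reduce the initial residual at all. For $\bar m/\underline m=n$, at least $2^{\Omega(n^{1/18})}$ evaluations are needed. The theorem says nothing about randomized methods, or about methods which use a bound on $F''$ or interval evaluations over boxes. Nor does it concern the hypothesis that $F'$ lies in a known regular interval matrix, under which interval iterations for systems are studied (cf. [22]). Such an enclosure is convex, whereas the set of matrices described by (1) is not.

Some lower limit on $\bar m/\underline m$ is necessary in Theorem 2. If the ratio is close to 1, a secant iteration with Broyden's update [7] converges globally. We use the following theorem of Kalton [14], which sharpens one of John [11]. If $F$ satisfies (1) with $\underline m=1$ and $\bar m=1+\eta<2$, then on every ball of radius $r$ it differs from an affine isometry by $O(r\eta(1+\log n))$.

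**PROPOSITION 5.** *There is an absolute constant $\gamma'>0$ such that, if*

$$\bar m/\underline m\le1+\gamma'/(1+\log n),$$

*a deterministic method reduces the residual at any point by the factor $9/16$ with at most $32n+1$ further function values.*

PROOF. Scale $F$ so that $\underline m=1$. Let $x$ be the given point and $r:=|F(x)|>0$. For small $\gamma'$ we have $\bar m\le17/16$, and by Kalton's theorem there is an orthogonal matrix $U$ with

$$|F(x+s)-F(x)-Us|\le r/16\qquad\text{for }|s|\le r.$$

Start with $B:=0$. Choose $s$ with $|s|=r$ and $Bs=-\theta F(x)$ for some $\theta\ge0$; if $B$ is singular, a vector of its kernel will do. Compute $y:=F(x+s)-F(x)$.

If $|y-Bs|\le r/4$, then $|\theta-1|\le5/16$ by (2), and so $|F(x+s)|\le9r/16$. Otherwise replace $B$ by $B+(y-Bs)s^\top/r^2$ and repeat. This changes $\|B-U\|_2^2$ by

$$\frac{|y-Us|^2-|Bs-Us|^2}{r^2}\le\frac{1-9}{256}=-\frac1{32}.$$

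Since $\|B-U\|_2^2=n$ at the start, at most $32n$ updates occur. ∎

The range of $\bar m/\underline m$ between Proposition 5 and Theorem 2 is not decided here.

Online embeddings were introduced by Indyk, Magen, Sidiropoulos and Zouzias [10], whose main bounds are for random embeddings of a sequence fixed in advance and depend on the ratio of the extreme distances. Newman and Rabinovich [23] study deterministic rules against an adaptive adversary. They show that general metrics need distortion $\Omega(\sqrt T)$ in Hilbert space. Bhore, Filtser and Tóth [5] give a deterministic rule into Hilbert space with distortion $O(\sqrt T\log T)$. Composing their rule with Theorem 1 shows that the lower bound of [23] is attained, up to powers of $\log T$, already in dimension $O(\log^{18}T)$.

For Euclidean points, the terminal embeddings of Narayanan and Nelson [19] preserve the distances from an arbitrary new point to a fixed set, but not the distances between new points. Bogdanov, Rosen, Vafa and Vaikuntanathan [6] treat linear maps on grid points against adversaries of bounded computing power. We know of no published rule which achieves (3) for all sequences with both dimension and distortion polynomial in $\log T$.

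Exponential lower bounds for zeros of Lipschitz maps go back to Sikorski [26] and to Hirsch, Papadimitriou and Vavasis [9]; their function classes are not restricted by (1). Recently Kornowski [17] and Ding and Yuan [8] proved exponential lower bounds for deterministic methods for the different problem of finding Goldstein stationary points.

Several devices used above are borrowed. The random radii in Proposition 1 come from Linial and Saks [18]. The records are runs of the perceptron algorithm [24], counted as by Ben-David, Pál and Shalev-Shwartz [3]. The sum over scales follows Assouad [1], and correcting a derivative by ever finer perturbations is the idea of Nash [20]. The two shears in Proposition 4 are Klee's [16], the slow twist appears in [11], and oracles which answer with a fixed derivative are used in [13].
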